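# STRONG NORMALITY AND UNIQUENESS OF MULTIPLIERS: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A theorem of Cortez and Rosenblueth says that an admissible arc or process is strongly normal exactly when every cost it minimizes has one and only one Lagrange multiplier. It covers fixed endpoint problems with \(C^1\) isoperimetric constraints, and those with control constraints whose active gradients are independent. We prove it for both problems without appealing to any multiplier rule or maximum principle. The multiplier is given by a formula, which is verified with a single curve obtained from the implicit function theorem. The converse follows by splitting an abnormal multiplier into its positive and negative parts. In the control problem, piecewise continuity of the data is understood along arcs and controls. An example shows that the theorem is false if it is required only for fixed values of the state and the control.

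*Simplify, simplify.*
Henry David Thoreau

## 1. Introduction.

In nonlinear programming, Kyparisis [9] showed that a given multiplier of a given cost is unique precisely under the strict Mangasarian-Fromovitz condition. Wachsmuth [12] let the cost vary. He showed that all costs minimized at a point have exactly one multiplier there precisely when the active gradients are independent. Cortez and Rosenblueth [2, Theorems 3.11 and 4.9] extended this second characterization to isoperimetric problems and to optimal control, with strong normality in the role of independence. Their theorem is our subject. For a fixed cost in optimal control, see also the later paper [1].

Most of the work behind the theorem lies in the existence of a multiplier. In [2] this is taken from first order conditions of Fritz John type, quoted from Hestenes [7] and Neustadt [11]. For the control problem the usual route to those conditions passes through the maximum principle. Even the streamlined proof of Dmitruk and Osmolovskii [4] needs packets of needle variations, a finite dimensional multiplier rule and a compactness argument. The multiplier of the control constraints must then be recovered at each time and shown to be piecewise continuous. With finitely many constraints, short proofs by the inverse function theorem are available, such as that of May [10]. That proof starts by discarding the inactive constraints. In optimal control one cannot do so, because their values may come arbitrarily close to zero.

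We replace all of this by one computation, which serves both problems and treats active and inactive constraints alike. We write down a candidate multiplier and one admissible curve. The derivative of the cost along the curve is minus a sum of three nonnegative terms, and their vanishing gives stationarity, complementarity and the sign condition. Beyond calculus, linear differential equations and dominated convergence, only the implicit function theorem is used.

The algebra in this computation comes from numerical optimization. Multiplier estimates of this kind appear in the work of Glad and Polak [6] and of Evtushenko and Zhadan [5]. The closest source is Karafyllis [8, Lemma 2.2, Theorem 2.3 and Remark 2.6], who builds descent flows for \(C^2\) problems in \(\mathbb R^n\). Finite dimensional forms of our operator \(\Gamma\), of the linearization of (2.3), and of the identity in (2.4) are found there. Inverting a Gram matrix to obtain continuity of a multiplier is also a classical device (see [7]). Our contribution is to use this algebra as an existence proof in function spaces, with an implicit curve in place of a flow, and to observe that strong normality makes \(\Gamma\) invertible.

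For the converse, the proof in [2] follows [12]. It takes as cost minus the sum of the active constraints, and then perturbs the resulting multiplier by a suitably rescaled abnormal one. We keep the idea of forming the cost from the constraints, but take as weights the negative part of the abnormal multiplier. Two multipliers are then visible at once, with no rescaling or estimate. This also repairs a step of the earlier argument (Note 4.3).

Section 2 contains the computation, and Sections 3 and 4 prove the theorem for the two problems. The hypotheses are those of [2], except that the piecewise continuity assumed in the control problem is taken along arcs and controls. Example 4.4 shows why some such reading is needed.

## 2. The abstract case.

We shall use the implicit function theorem in the following form [3, (10.2.1)]. Let \(\Phi(a,b)\) be a \(C^1\) map between Banach spaces, defined near a zero \((a_0,b_0)\), and let \(\Phi_b(a_0,b_0)\) be an isomorphism. Then there is a \(C^1\) map \(b(\cdot)\) near \(a_0\) with \(b(a_0)=b_0\) and \(\Phi(a,b(a))=0\).

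The constraints will be indexed by a set \(K\), a disjoint union of finitely many points and compact intervals. Let \(M=C(K)\), with the supremum norm. Define \(\langle\lambda,\nu\rangle\) by summing \(\lambda\nu\) over the points and integrating it over the intervals. A union \(K_1\) of components of \(K\) indexes the inequalities. Write \(a\preceq0\) if \(a\le0\) on \(K_1\) and \(a=0\) elsewhere, and set
\[
\lambda^-:=\max\{-\lambda,0\}\ \text{ on }K_1,\qquad \lambda^-:=0\ \text{ elsewhere}.
\]

Let \(E\) be a Banach space which also carries a continuous inner product. In both spaces, \(\|a\|_2^2\) stands for \(\langle a,a\rangle\). Let \(J\) and \(g\), with values in \(\mathbb R\) and \(M\), be \(C^1\) near \(z_0\in E\), and suppose \(g_0:=g(z_0)\preceq0\). Put \(C:=g'(z_0)\). We assume that there are \(\ell\in E\) and a bounded linear map \(C^*\colon M\to E\) with
\[
J'(z_0)v=\langle\ell,v\rangle,\qquad \langle\lambda,Cv\rangle=\langle C^*\lambda,v\rangle\qquad(v\in E,\ \lambda\in M).
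\]

**Definition 2.1.** A *multiplier* is a solution \(\lambda\in M\) of
\[
\lambda^-=0,\qquad g_0\lambda=0,\qquad \ell+C^*\lambda=0. \tag{2.1}
\]
The point \(z_0\) is *strongly normal* if no nonzero \(\nu\in M\) satisfies
\[
g_0\nu=0,\qquad C^*\nu=0. \tag{2.2}
\]

Both notions are governed by the symmetric operator \(\Gamma\colon M\to M\) given by
\[
\Gamma\nu:=CC^*\nu-g_0\nu .
\]

**Theorem 2.2.** *Let \(z_0\) be a strongly normal local minimizer of \(J\) subject to \(g\preceq0\). Assume that \(\Gamma\) differs from an isomorphism by an operator of finite rank, as it always does when \(K\) is finite. Then \(\Gamma\) is an isomorphism and \(\lambda:=-\Gamma^{-1}C\ell\) is a multiplier.*

*Proof.* We have \(\langle\nu,\Gamma\nu\rangle=\|C^*\nu\|_2^2+\langle\nu,-g_0\nu\rangle\), and both terms are nonnegative. Hence \(\Gamma\nu=0\) implies (2.2), and \(\Gamma\) is injective. Write \(\Gamma=\Gamma_0(1+B)\), where \(\Gamma_0\) is an isomorphism and \(B\) has finite dimensional range \(V\). The injective map \(1+B\) sends \(V\) into \(V\), so it has an inverse \(W\) there. Since \((1+B)(1-WB)=1\), the operator \(\Gamma\) is an isomorphism.

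Put \(\rho:=\ell+C^*\lambda\). The definition of \(\lambda\) says that \(C\rho=g_0\lambda\), whence
\[
\langle\ell,\rho\rangle=\langle\rho-C^*\lambda,\rho\rangle=\|\rho\|_2^2+\langle\lambda,-g_0\lambda\rangle .
\]
Now consider, for \((s,\eta)\in\mathbb R\times M\), the equation
\[
g(z_0-s\ell+C^*\eta)=(1+\eta)g_0-s\lambda^- . \tag{2.3}
\]
It holds at \((0,0)\), where the \(\eta\)-derivative of the difference of its two sides is \(\Gamma\). It therefore has a \(C^1\) solution \(\eta(s)\) with \(\eta(0)=0\), and \(w:=\eta'(0)\) satisfies \(\Gamma w=C\ell-\lambda^-\). By symmetry of \(\Gamma\),
\[
\langle\ell,C^*w\rangle=-\langle\Gamma\lambda,w\rangle=-\langle\lambda,C\ell-\lambda^-\rangle=-\langle\ell,C^*\lambda\rangle-\|\lambda^-\|_2^2 .
\]
For small \(s\ge0\) we have \(1+\eta(s)>0\) on \(K\), so the right side of (2.3) is \(\preceq0\). Thus the curve \(z_0-s\ell+C^*\eta(s)\) is admissible, and the derivative of \(J\) along it at \(s=0\) is nonnegative:
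\[
0\le\langle\ell,-\ell+C^*w\rangle=-\langle\ell,\rho\rangle-\|\lambda^-\|_2^2
=-\|\rho\|_2^2-\langle\lambda,-g_0\lambda\rangle-\|\lambda^-\|_2^2 . \tag{2.4}
\]
All three terms must vanish, which is (2.1). \(\square\)

## 3. Isoperimetric constraints.

Fix \(T=[t_0,t_1]\), points \(\xi_0,\xi_1\in\mathbb R^n\), and index sets \(R=\{1,\dots,r\}\) and \(Q=\{r+1,\dots,q\}\). For \(\nu\in\mathbb R^q\), the vector \(\nu^-\) has components \(\max\{-\nu_\alpha,0\}\) on \(R\) and \(0\) on \(Q\). Observe that
\[
\nu^-\text{ and }\nu^-+\nu\text{ are nonnegative on }R\text{ and vanish wherever }\nu\text{ does.} \tag{3.1}
\]

As usual, a relation involving piecewise continuous functions refers, at a discontinuity, to the one-sided limits. Given a finite partition \(\pi\) of \(T\), let \(T_\pi\) be the disjoint union of its closed subintervals. The piecewise continuous functions with discontinuities only in \(\pi\) form the Banach space \(C(T_\pi,\mathbb R^k)\). We write \(X\) for the piecewise \(C^1\) arcs \(T\to\mathbb R^n\), and \(Y\) for those vanishing at both ends. An asterisk on a matrix means transpose.

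Let \(L,L_1,\dots,L_q\) be real \(C^1\) functions on \(T\times\mathbb R^n\times\mathbb R^n\), let \(b_\gamma\in\mathbb R\), and put
\[
I(x)=\int_TL(t,x,\dot x)\,dt,\qquad I_\gamma(x)=b_\gamma+\int_TL_\gamma(t,x,\dot x)\,dt .
\]
The admissible set \(S\) consists of the arcs \(x\in X\) from \(\xi_0\) to \(\xi_1\) with \(I_\alpha(x)\le0\) for \(\alpha\in R\) and \(I_\beta(x)=0\) for \(\beta\in Q\). For \(x_0\in S\), let \(\mathcal F(x_0)\) be the set of those \(L\) for which \(x_0\) minimizes \(I\) among the admissible arcs uniformly close to it. First variations are written \(I'(x_0;y)=\int_T(L_xy+L_{\dot x}\dot y)\,dt\), with the derivatives evaluated along \(x_0\).

**Definition 3.1.** The set \(\Lambda(L,x_0)\) consists of the \(\lambda\in\mathbb R^q\) such that

i. \(\lambda_\alpha\ge0\) and \(\lambda_\alpha I_\alpha(x_0)=0\) for \(\alpha\in R\);

ii. \(I'(x_0;y)+\sum_\gamma\lambda_\gamma I_\gamma'(x_0;y)=0\) for \(y\in Y\).

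The arc \(x_0\) is *strongly normal* if no nonzero \(\nu\in\mathbb R^q\) satisfies
\[
\nu_\alpha I_\alpha(x_0)=0\quad(\alpha\in R),\qquad \sum_\gamma\nu_\gamma I'_\gamma(x_0;y)=0\quad(y\in Y). \tag{3.2}
\]

The next result is [2, Theorem 3.11].

**Theorem 3.2.** *For \(x_0\in S\), these two statements are equivalent:*

a. *\(x_0\) is strongly normal.*

b. *For each \(L\in\mathcal F(x_0)\), the set \(\Lambda(L,x_0)\) has exactly one element.*

*Proof.* (a) \(\Rightarrow\) (b): The difference of two multipliers solves (3.2), so there is at most one. To obtain one, let \(\pi\) contain the corners of \(x_0\). Take \(E=\{y\in Y\mid\dot y\in C(T_\pi,\mathbb R^n)\}\), with norm \(\sup|\dot y|\) and inner product \(\int_T\langle\dot y,\dot z\rangle\,dt\). Take \(K=R\cup Q\), \(K_1=R\), \(z_0=0\), and the \(C^1\) maps
\[
J(y)=I(x_0+y),\qquad g(y)=(I_\gamma(x_0+y))_{\gamma\in K}.
\]
Define \(\ell\in E\) by
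\[
\ell(t_0)=0,\qquad\dot\ell(t)=L_{\dot x}^*(t)-\int_{t_0}^tL_x^*\,d\tau-c,
\]
with the constant \(c\) chosen so that \(\ell(t_1)=0\). Integration by parts gives \(I'(x_0;y)=\int_T\langle\dot\ell,\dot y\rangle\,dt\) for every \(y\in Y\). Define \(\ell_\gamma\) from \(L_\gamma\) in the same way, so that \(C^*\lambda=\sum\lambda_\gamma\ell_\gamma\). Then (2.1) is the system (i)–(ii) and (2.2) is (3.2), so Theorem 2.2 gives a multiplier.

(b) \(\Rightarrow\) (a): Let \(\nu\) solve (3.2), and set
\[
L:=-\sum_\gamma\nu^-_\gamma\Big(L_\gamma+\frac{b_\gamma}{t_1-t_0}\Big).
\]
Then \(I=-\sum\nu_\gamma^-I_\gamma\) is nonnegative on \(S\) and zero at \(x_0\), so \(L\in\mathcal F(x_0)\). By (3.1) and (3.2), both \(\nu^-\) and \(\nu^-+\nu\) lie in \(\Lambda(L,x_0)\). Hence \(\nu=0\). \(\square\)

## 4. Optimal control.

Let \(\mathcal U_k\) denote the piecewise continuous functions \(T\to\mathbb R^k\). The data are now \(F=(L,f)\colon T\times\mathbb R^n\times\mathbb R^m\to\mathbb R\times\mathbb R^n\) and \(\varphi\colon\mathbb R^m\to\mathbb R^q\). Put
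\[
U=\{u\in\mathbb R^m\mid\varphi_\alpha(u)\le0\ (\alpha\in R),\ \varphi_\beta(u)=0\ (\beta\in Q)\}.
\]
The cost is \(I(x,u)=\int_TL(t,x,u)\,dt\), and \(S\) is the set of processes \((x,u)\in X\times\mathcal U_m\) with
\[
\dot x=f(t,x,u),\qquad x(t_0)=\xi_0,\qquad x(t_1)=\xi_1,\qquad u(t)\in U\quad(t\in T).
\]
We make three assumptions.

**(H1)** \(F\) is \(C^1\) in \((x,u)\) for each \(t\), and \(|F|+|F_x|+|F_u|\) is bounded by an integrable function of \(t\).

**(H2)** \(F\), \(F_x\) and \(F_u\), evaluated at \((t,x(t),u(t))\), are piecewise continuous in \(t\) whenever \(x\) is continuous and \(u\in\mathcal U_m\).

**(H3)** \(\varphi\) is \(C^1\) and, at each \(u\in U\), the gradients \(\varphi_i'(u)\) with \(\varphi_i(u)=0\) are linearly independent.

Assumptions (H1) and (H3) are as in [2], where (H2) is written only for constant \(x\) and \(u\). We return to this in Example 4.4. Condition (H2) holds, in particular, if \(F,F_x,F_u\) are jointly continuous on some \(T_\pi\times\mathbb R^n\times\mathbb R^m\).

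Fix \((x_0,u_0)\in S\). Let \(\mathcal F(x_0,u_0)\) be the set of those \(L\) satisfying (H1) and (H2) for which \((x_0,u_0)\) minimizes \(I\) among the \((x,u)\in S\) with \(x\) uniformly close to \(x_0\). When written without arguments, \(\varphi\) and the derivatives of the data are evaluated along \((x_0,u_0)\).

**Definition 4.1.** The set \(\Lambda(L,x_0,u_0)\) consists of the \((p,\mu)\in X\times\mathcal U_q\) such that, on \(T\),

i. \(\mu_\alpha\ge0\) and \(\mu_\alpha\varphi_\alpha=0\) for \(\alpha\in R\);

ii. \(\dot p=-f_x^*p+L_x^*\);

iii. \(f_u^*p=L_u^*+\varphi'^*\mu\).

The process is *strongly normal* if no nonzero \((k,\nu)\in X\times\mathcal U_q\) satisfies
\[
\nu_\alpha\varphi_\alpha=0\quad(\alpha\in R),\qquad\dot k=-f_x^*k,\qquad f_u^*k=\varphi'^*\nu . \tag{4.1}
\]

By (H3), \(k\equiv0\) forces \(\nu\equiv0\) in (4.1). So this is the property called normality relative to \(S_0\) in [2], and the following result is [2, Theorem 4.9].

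**Theorem 4.2.** *Assume* (H1)–(H3). *For \((x_0,u_0)\in S\), these two statements are equivalent:*

a. *\((x_0,u_0)\) is strongly normal.*

b. *For each \(L\in\mathcal F(x_0,u_0)\), the set \(\Lambda(L,x_0,u_0)\) has exactly one element.*

*Proof.* (a) \(\Rightarrow\) (b): The difference of two multipliers solves (4.1), so there is at most one. To obtain one we check the hypotheses of Theorem 2.2.

*The spaces.* Let \(\pi\) contain the discontinuities of \(u_0\) and those of \(F_x,F_u\) along the process. Take \(E=C(T_\pi,\mathbb R^m)\), with the \(L^2\) inner product, and \(z_0=u_0\). Take \(M=\mathbb R^n\times C(T_\pi,\mathbb R^q)\). Thus \(K\) consists of \(n\) points and \(q\) copies of \(T_\pi\), and the first \(r\) copies form \(K_1\).

By (H1) and dominated convergence, \((x,u)\mapsto\int_{t_0}^{\,\cdot}F(t,x,u)\,dt\) is a \(C^1\) map from \(C(T,\mathbb R^n)\times E\) to \(C(T,\mathbb R^{1+n})\). Consider the equation
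\[
x-\xi_0-\int_{t_0}^{\,\cdot}f(t,x,u)\,dt=0 .
\]
The \(x\)-derivative of its left side at \((x_0,u_0)\) is \(y\mapsto y-\int_{t_0}^{\,\cdot}f_xy\,dt\). This is an isomorphism, by existence and uniqueness for linear differential equations. So the equation has a \(C^1\) solution \(u\mapsto x_u\) near \(u_0\), with \(x_{u_0}=x_0\), and \(x_u\in X\) by (H2). Its derivative at \(u_0\) in the direction \(v\) is the solution \(y\) of
\[
\dot y=f_xy+f_uv,\qquad y(t_0)=0 .
\]
The maps
\[
J(u):=I(x_u,u),\qquad g(u):=(\xi_1-x_u(t_1),\ \varphi\circ u)
\]
are \(C^1\) near \(u_0\), and \(u_0\) is a local minimizer of \(J\) subject to \(g\preceq0\).

*The gradients.* For \(\theta\in\{0,1\}\) and \(c\in\mathbb R^n\), let \(p_{\theta,c}\in X\) solve \(\dot p=-f_x^*p+\theta L_x^*\) with \(p(t_1)=c\). Integrating \(\frac{d}{dt}\langle p,y\rangle=\theta L_xy+\langle f_u^*p,v\rangle\) over \(T\) gives
\[
\theta J'(u_0)v+\langle(c,\mu),Cv\rangle=\int_T\langle\theta L_u^*+\varphi'^*\mu-f_u^*p_{\theta,c},\,v\rangle\,dt .
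\]
Therefore
\[
\ell=L_u^*-f_u^*p_{1,0},\qquad C^*(c,\mu)=\varphi'^*\mu-f_u^*p_{0,c}.
\]
Since \(p_{1,c}=p_{1,0}+p_{0,c}\), the pair \((c,\mu)\) solves (2.1) exactly when \((p_{1,c},\mu)\in\Lambda(L,x_0,u_0)\). Likewise \((c,\nu)\) solves (2.2) exactly when \((p_{0,c},\nu)\) solves (4.1). By (a), \(u_0\) is strongly normal in the sense of Definition 2.1.

*The operator.* The second component of \(\Gamma(c,\mu)\) is \(G\mu-\varphi'f_u^*p_{0,c}\), where
\[
G:=\varphi'\varphi'^*-\operatorname{diag}(\varphi_1,\dots,\varphi_q).
\]
So \(\Gamma\) differs from \(\Gamma_0(c,\mu):=(c,G\mu)\) by an operator of rank at most \(2n\). At every point of \(T_\pi\), (H3) gives
\[
\langle a,Ga\rangle=|\varphi'^*a|^2+\sum_i|\varphi_i|a_i^2>0\qquad(0\ne a\in\mathbb R^q).
\]
Hence \(G^{-1}\) is continuous on \(T_\pi\), and \(\Gamma_0\) is an isomorphism. Theorem 2.2 now gives a multiplier.

(b) \(\Rightarrow\) (a): Let \((k,\nu)\) solve (4.1). Choose a compactly supported \(C^1\) function \(\chi\ge0\) equal to \(1\) near the closure of \(u_0(T)\), and set
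\[
L(t,x,u):=-\chi(u)\langle\nu^-(t),\varphi(u)\rangle .
\]
This function satisfies (H1) and (H2), is nonnegative for \(u\in U\), and vanishes along \(u_0\). Thus \(L\in\mathcal F(x_0,u_0)\). Along the process, \(L_x=0\) and \(L_u^*=-\varphi'^*\nu^-\). By (3.1) and (4.1), both \((0,\nu^-)\) and \((k,\nu^-+\nu)\) lie in \(\Lambda(L,x_0,u_0)\). Hence \((k,\nu)=(0,0)\). \(\square\)

In both theorems, the first implication uses only uniformly small changes of \(\dot x\) or \(u\), while the second produces a global minimum. The theorems therefore remain true if \(\mathcal F\) is defined by weak local minima, or by global minima.

**Note 4.3.** In [2], the weights in the cost for (b) \(\Rightarrow\) (a) are the indicator functions of the sets \(\{t\mid\varphi_\alpha(u_0(t))=0\}\). These need not be piecewise continuous: take \(\varphi(u)=u\) and \(u_0(t)=\min\{0,t\sin(1/t)\}\) on \([0,1]\), with \(u_0(0)=0\). The weight \(\nu^-\) is piecewise continuous whenever \(\nu\) is.

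The implication (b) \(\Rightarrow\) (a), and the fact that (a) allows at most one multiplier, do not depend on (H2). Existence, however, can fail if (H2) is imposed only for constant \(x\) and \(u\).

**Example 4.4.** Let \(T=[0,1]\), \(n=q=r=1\), and \(u=(v,w)\in\mathbb R^2\). Choose a smooth \(\psi\ge0\) supported in \([1/2,2]\) with \(\psi(1)=1\), and put
\[
f=\arctan v,\qquad\varphi=-w,\qquad L=t^{-1/4}\,\psi(v/\sqrt t)\arctan w,
\]
with \(L=0\) at \(t=0\). For fixed \(u\), both \(L\) and \(L_u\) vanish for small \(t\), so they are continuous on \(T\). Condition (H1) holds with a multiple of \(t^{-3/4}\), and (H3) is clear.

Take \(u_0(t)=(\sqrt t,0)\) and \(x_0(t)=\int_0^t\arctan\sqrt\tau\,d\tau\), and let \(\xi_0,\xi_1\) be the endpoints of \(x_0\). This process is optimal, since its cost is zero and \(I\ge0\) on \(S\). It is strongly normal, since the last equation of (4.1) reads \((k/(1+t),0)=(0,-\nu)\). But 4.1(iii) forces \(\mu(t)=t^{-1/4}\), which is not in \(\mathcal U_1\). Hence \(\Lambda(L,x_0,u_0)\) is empty. \(\square\)
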